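\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf The exact worst-case coupling for phase-cohesive synchronization of\\ Kuramoto oscillators in bidirectional frequency-dependent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$ Kuramoto oscillators with frequency-dependent coupling on an arbitrary connected bidirectional graph. We determine the smallest common coupling coefficient at which, for every choice of positive exogenous frequencies, all solutions starting in an arc of length $2\eps<\pi$ converge to a locked state whose relative phases along the edges are at most $\frac\pi2-\eps$. It equals $(n-1)/\cos\eps$ on every tree. On every connected graph it is within a factor $\pi$ of $(n-1)r/\cos\eps$, where $r$ is the largest effective resistance across an edge. For frequencies in a prescribed interval we determine the corresponding coefficient within a factor of two, also for the original Kuramoto model. We further show that an earlier spectral condition for trees is insufficient, and give a replacement for initial phases in an arc or an energy ball. As an application, we obtain a distributed event-triggered algorithm which synchronizes nearly in-phase oscillators with at most one event per node.
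\end{abstract}

\section{Introduction}\label{sec:int}
Coupled oscillators describe rhythmic activity in chemical systems, neural tissue and power grids. The Kuramoto model \cite{kuramoto} is the standard setting for asking when such a network settles on a single frequency. In its frequency-dependent version \cite{xu}, oscillator $i$ responds to its neighbors with gain $\kappa\omega_i$, where $\omega_i>0$ is its exogenous frequency and $\kappa$ is common to all links. For trees, Jafarian, Yi, Pirani, Sandberg and Johansson \cite{jafarian} proposed the synchronization condition
\begin{equation}\label{eq:old}
\kappa\ge\frac{\Delta^\omega_{\max}}{\lambda_1(B^T\boldsymbol\omega B)\cos\eps}
\end{equation}
for initial relative phases of at most $\frac\pi2-\eps$ along the edges. Here $B$ is the incidence matrix, $\boldsymbol\omega=\operatorname{diag}(\omega_i)$, $\lambda_1$ is the smallest eigenvalue, and $\Delta^\omega_{\max}$ is the largest frequency difference across an edge.

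For the original model on the complete graph, D\"orfler and Bullo \cite{db11} found the coupling that is necessary and sufficient for synchronization under all frequencies in an interval, together with a region of attraction. Existence of locked states is characterized on trees \cite{dekker,dcb}, and there are existence tests for graphs with cycles \cite{cutset,bacic}. Regions of attraction on general graphs have been estimated by energy methods \cite{db12,ha,zhu} and by optimization-based certificates \cite{smith}. Zhang and Zhu \cite{zhang} allow any initial phases in an open half circle, even on digraphs, with a coupling that grows faster than exponentially in $n$. We are not aware of a necessary and sufficient condition in the style of \cite{db11} that holds on all connected graphs.\\[1mm]
{\it Main contributions:} This paper gives such a condition for the frequency-dependent model. For every connected graph we identify a number $\kappa^*$ with two properties (Proposition \ref{pr:main}). Below $\kappa^*$, some positive frequencies admit no locked state with relative phases at most $\frac\pi2-\eps$ along the edges. From $\kappa^*$ on, such a state exists for all positive frequencies and attracts all initial phases in an arc of length $2\eps<\pi$. We compute $\kappa^*$ for trees and arc-transitive graphs, and estimate it within a factor $\pi$ in general (Proposition \ref{pr:value}). We then treat frequencies in an interval (Proposition \ref{pr:band}) and a single frequency vector (Proposition \ref{pr:given}). On stars with $n\ge3$, the order $n/\cos\eps$ is needed even for frequency synchronization alone, and no frequency-independent coupling suffices for a closed half circle (Proposition \ref{pr:star}).

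Compared with \cite{jafarian}, cycles are allowed, the coupling stays bounded however far apart the frequencies are, and the condition is also necessary. Necessity refers to the worst case over the frequencies, as in \cite{db11}. Condition \eqref{eq:old} itself can be too small by a factor of order $\sqrt n$ (Example \ref{ex:old}). Our replacement covers the Lyapunov level set on which the argument of \cite{jafarian} operates (Remark \ref{rem:level}). On general trees we do not cover all initial phases that are merely cohesive along the edges. Compared with \cite{zhang}, our coupling for the original model is at most linear in $n$, but we require an undirected graph.

The proofs use three known ideas. The first is the convex formulation of the locking equations, with a monotone extension of the sine \cite{torus,hartmann}. The second is the maximum principle for instantaneous frequencies \cite{smith}, a relative of the forward-motion rule for driven elastic media \cite{middleton}. The third is the sector estimate for the sine around an equilibrium \cite{zhu}. Our main step is to bound exactly the relative phases of the solution that starts in phase, and to apply the sector estimate around this moving solution.

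The remainder is arranged as follows. Section \ref{sec:pre} sets up the problem, and Section \ref{sec:coup} derives the conditions on $\kappa$. Section \ref{sec:app} applies them to changing frequencies. Section \ref{sec:num} evaluates the bounds on small networks, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem formulation}\label{sec:pre}
Let $G(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n\ge2$ nodes and incidence matrix $B$. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The effective resistance $r_{ij}$ between distinct nodes satisfies the Dirichlet and Thomson principles \cite{lyons}:
\begin{align}
(z_i-z_j)^2&\le r_{ij}\|B^Tz\|_2^2&&\text{for all }z\in\R^n,\label{eq:dir}\\
\|J\|_2^2&\ge s^2r_{ij}&&\text{if }BJ=s(\mathbf e_i-\mathbf e_j).\label{eq:tho}
\end{align}
Put $r=\max_{\{i,j\}\in\mathcal E}r_{ij}$. Then $r\le1$, with equality if $G$ has a bridge. In a tree, the two components left by deleting an edge are called its \emph{sides}.

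We repeatedly use the consensus equation
\begin{equation}\label{eq:cons}
\dot z_i=w_i\sum_{j\in\mathcal N_i}a_{ij}(t)(z_j-z_i),
\end{equation}
with constants $w_i>0$ and bounded measurable $a_{ij}=a_{ji}\ge0$. Its absolutely continuous solutions have two standard properties.

(C1) For every $c\in\R$, the sums $\sum_i(z_i-c)_+/w_i$ and $\sum_i(c-z_i)_+/w_i$ are nonincreasing. Indeed, the first has derivative $-\sum_{\{i,j\}\in\mathcal E}a_{ij}(z_i-z_j)(1_{z_i>c}-1_{z_j>c})\le0$ almost everywhere, and the second is symmetric. In particular, $z_i(t)$ stays between $\min_j z_j(0)$ and $\max_j z_j(0)$.

(C2) If $a_{ij}\ge a_0>0$ on all edges from some time on, then $B^Tz\to0$ exponentially. Indeed, the mean $\bar z$ with weights $1/w_i$ is constant. The sum $E=\sum_i(z_i-\bar z)^2/w_i$ eventually obeys $\dot E\le-2a_0\|B^Tz\|_2^2$, and $\|B^Tz\|_2^2$ is at least a fixed positive multiple of $E$ by connectivity.\\[1mm]
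{\bf Notation}\\
We write $x_{i,j}=x_i-x_j$, $s_+=\max\{s,0\}$, and $x(A)=\sum_{i\in A}x_i$ for $A\subset\mathcal V$. The all-ones vector is $\one$, its orthogonal complement is $\one^\perp$, and $\mathbf e_i$ is the $i$-th unit vector. Unless stated otherwise, $\eps\in[0,\frac\pi2)$ and $\eta=\frac\pi2-\eps$, so that $\sin\eta=\cos\eps$. The phase-cohesive set is
\[
S_\eta=\{\theta\in\R^n:\|B^T\theta\|_\infty\le\eta\}.
\]

\subsection{Problem formulation}
The frequency-dependent model is
\begin{equation}\label{eq:fd}
\dot\theta_i=\omega_i\Big(1-\kappa\sum_{j\in\mathcal N_i}\sin\theta_{i,j}\Big),\qquad\kappa>0.
\end{equation}
It is the case $w_i=\omega_i$ of
\begin{equation}\label{eq:gen}
\dot\theta_i=\omega_i-\kappa w_i\sum_{j\in\mathcal N_i}\sin\theta_{i,j},\qquad w_i>0,
\end{equation}
and the original Kuramoto model is the case $w_i=1$. A common shift of the phases maps solutions to solutions. We may therefore represent initial phases in an arc of length $2\eps$ by $\|\theta(0)\|_\infty\le\eps$. Define
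\[
\Omega=\frac{\sum_i\omega_i/w_i}{\sum_i1/w_i},\qquad p_i=\frac{\omega_i-\Omega}{w_i},
\]
so that $p\in\one^\perp$. For \eqref{eq:fd}, $\Omega$ is the harmonic mean of the frequencies and $p_i=1-\Omega/\omega_i$. A \emph{locked state} is a solution $\theta^*$ of $\kappa B\sin(B^T\theta^*)=p$. Equivalently, $\theta^*+\Omega t\one$ solves \eqref{eq:gen}.

\begin{definition}
A solution achieves \emph{frequency synchronization} if $\dot\theta_{i,j}\to0$ for all $i,j$. It \emph{synchronizes without slipping} if $\|B^T\theta(t)\|_\infty<\pi$ for all $t\ge0$ and $B^T\theta(t)\to B^T\theta^*$ exponentially, for a locked state $\theta^*\in S_{\pi/2}$.
\end{definition}

The second property implies the first. Since $\sum_i(\dot\theta_i-\Omega)/w_i=0$, frequency synchronization forces $\kappa B\sin(B^T\theta)\to p$. Hence it requires
\begin{equation}\label{eq:cut}
|p(A)|\le\kappa\,|\partial A|\quad\text{for all }A\subset\mathcal V,
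\end{equation}
where $\partial A$ is the set of edges leaving $A$. Our goal is the least $\kappa$ for which, whatever the frequencies, every solution with $\|\theta(0)\|_\infty\le\eps$ converges to a locked state in $S_\eta$.

\section{The coupling strength}\label{sec:coup}
The following assumptions hold throughout this section.
\begin{assumption}\label{as:graph}
The graph $G$ is undirected and connected.
\end{assumption}
\begin{assumption}
The exogenous frequencies are constant, and in \eqref{eq:fd} they are positive.
\end{assumption}

Let $g(x)=\sin x$ for $|x|\le\frac\pi2$ and $g(x)=2x/\pi$ otherwise. This function is odd, strictly increasing and $1$-Lipschitz. The ratio $g(x)/x$ is nonincreasing for $x>0$ and lies in $[\frac2\pi,1]$. Define the \emph{load} $\ell$ and its potential $H$ by
\[
\ell(\theta)=Bg(B^T\theta)=\nabla H(\theta),\quad
H(\theta)=\sum_{e\in\mathcal E}\int_0^{(B^T\theta)_e}g .
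\]
On $\one^\perp$, $H$ is strictly convex with quadratic growth. Thus $\ell$ is a continuous bijection of $\one^\perp$, and hence a homeomorphism. Denote its inverse by $\Phi$. A locked state in $S_\eta$ exists if and only if $\Phi(p/\kappa)\in S_\eta$, and it then equals $\Phi(p/\kappa)$ up to a common shift.

We also use the globally Lipschitz auxiliary system
\begin{equation}\label{eq:aux}
\dot\vartheta_i=\omega_i-\kappa w_i\ell_i(\vartheta),
\end{equation}
which agrees with \eqref{eq:gen} on $S_{\pi/2}$. Its velocity $u=\dot\vartheta$ solves \eqref{eq:cons} with $a_{ij}=\kappa g'(\vartheta_{i,j})$. The corners of $g$ are harmless, because $u_{i,j}=0$ at almost every time with $|\vartheta_{i,j}|=\frac\pi2$.

\begin{lemma}\label{lem:tube}
Suppose that a solution $\vartheta$ of \eqref{eq:gen} stays in $S_\eta$ for all $t\ge0$. Then $S_\eta$ contains a locked state $\theta^*$. If $\|B^T\theta^*\|_\infty<\eta$, then every solution with $\|\theta(0)-\vartheta(0)\|_\infty\le\eps$ synchronizes without slipping, with limit $\theta^*$.
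\end{lemma}
\begin{proof}
The function $U=\kappa H(\vartheta)-p^T\vartheta$ is invariant under common shifts, and $S_\eta\cap\one^\perp$ is compact. So $U$ is bounded. Since $\dot U=-\sum_i(\dot\vartheta_i-\Omega)^2/w_i$, we have $\dot\vartheta\to\Omega\one$ along a sequence of times. A limit point of $\vartheta$ along this sequence, modulo shifts, is a locked state in $S_\eta$.

Write $\sin(\xi+s)-\sin\xi=a(\xi,s)s$, where
\[
a(\xi,s)=\cos\Big(\xi+\frac s2\Big)\frac{\sin(s/2)}{s/2}=a(-\xi,-s).
\]
Then $y=\theta-\vartheta$ satisfies \eqref{eq:cons} with the coefficients $\kappa a(\vartheta_{i,j},y_{i,j})$. Replace $a$ by $a_+$ in this equation. By (C1), the solution of the modified equation from $y(0)$ stays in $[-\eps,\eps]^n$. There $|\vartheta_{i,j}+y_{i,j}/2|\le\eta+\eps=\frac\pi2$, so $a=a_+$. By uniqueness, this solution is $y$. Hence $\|y(t)\|_\infty\le\eps$ and $\|B^T\theta(t)\|_\infty\le\eta+2\eps<\pi$.

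Likewise, $z=\vartheta-\theta^*-\Omega t\one$ satisfies \eqref{eq:cons} with the coefficients $\kappa a(\theta^*_{i,j},z_{i,j})$. These have a positive lower bound, because $|z_{i,j}|\le\pi$ and
\[
|\theta^*_{i,j}+z_{i,j}/2|\le\tfrac12(\|B^T\theta^*\|_\infty+\eta)<\tfrac\pi2 .
\]
By (C2), $B^T\vartheta\to B^T\theta^*$ exponentially. Thus $\vartheta$ eventually stays in $S_{\eta'}$ for some $\eta'<\eta$. From then on the coefficients for $y$ have a positive lower bound too, and (C2) gives $B^Ty\to0$ exponentially.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $v\in\mathcal V$. If $\ell_i(\theta)\le\ell_i(\theta')$ for all $i\ne v$, then $\theta_{i,v}\le\theta'_{i,v}$ for all $i\ne v$. If all the hypotheses are strict, so are all the conclusions.
\end{lemma}
\begin{proof}
Let $A$ be the set of nodes at which $\theta-\theta'$ is largest. For $i\in A$ we have $\theta_{i,j}\ge\theta'_{i,j}$ for all $j$. So $\ell_i(\theta)\ge\ell_i(\theta')$, strictly if $i$ has a neighbor outside $A$. If $v\notin A$, connectivity provides such a node $i\ne v$, a contradiction. Hence $v\in A$. Under strict hypotheses, $A$ contains no other node.
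\end{proof}

For $v\in\mathcal V$ let $\Theta^v=\Phi\big((\one-n\mathbf e_v)/\kappa\big)$. This is the configuration in which node $v$ holds back all the others, and it is found by one convex minimization. Define
\begin{align*}
\alpha(\kappa)&=\max_{v\in\mathcal V}\ \max_{i\in\mathcal N_v}\Theta^v_{i,v},\\
P_\kappa&=\{\theta\in\R^n:\kappa\ell_i(\theta)\le1\text{ for all }i\}.
\end{align*}
The set $P_\kappa$ is a neighborhood of the in-phase states. The equation for $\Theta^v$ at node $v$ reads
\begin{equation}\label{eq:row}
\sum_{i\in\mathcal N_v}g(\Theta^v_{i,v})=\frac{n-1}{\kappa}.
\end{equation}
The function $\alpha$ is continuous, and it is strictly decreasing by Lemma \ref{lem:comp}. It tends to $0$ as $\kappa\to\infty$, and by \eqref{eq:row} to $\infty$ as $\kappa\to0$. We can therefore define $\kappa^*(\eta)$ by
\[
\alpha(\kappa^*(\eta))=\eta .
\]
This number depends only on $G$ and $\eta$.

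\begin{proposition}[Main result]\label{pr:main}
For model \eqref{eq:fd} on a connected graph, with $\eps\in[0,\frac\pi2)$ and $\eta=\frac\pi2-\eps$, the following are equivalent.
\begin{itemize}
\item[(i)] $\kappa\ge\kappa^*(\eta)$.
\item[(ii)] For all positive frequencies, $S_\eta$ contains a locked state.
\item[(iii)] For all positive frequencies, the solution with $\theta(0)=0$ stays in $S_\eta$.
\item[(iv)] For all positive frequencies, every solution with $\|\theta(0)\|_\infty\le\eps$ synchronizes without slipping, with limit in $S_\eta$.
\end{itemize}
When they hold, $P_\kappa$ is a forward invariant subset of $S_\eta$, and (iv) extends to all $\theta(0)\in P_\kappa+[-\eps,\eps]^n$.
\end{proposition}
\begin{proof}
If $\theta\in P_\kappa$, then $\ell_i(\theta)\le1/\kappa=\ell_i(\Theta^v)$ for every $v$ and all $i\ne v$. Applying Lemma \ref{lem:comp} with $v$ at either end of each edge gives, for every $\kappa>0$,
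\begin{equation}\label{eq:P}
P_\kappa\subset\{\theta:\|B^T\theta\|_\infty\le\alpha(\kappa)\}.
\end{equation}

Assume (i), so that $P_\kappa\subset S_\eta$. Let $\vartheta$ solve \eqref{eq:aux} with $\vartheta(0)\in P_\kappa$. Since $u_i=\omega_i(1-\kappa\ell_i(\vartheta))$, membership in $P_\kappa$ means exactly that all $u_i\ge0$. By (C1) this persists. Thus $\vartheta$ stays in $P_\kappa$ and solves \eqref{eq:fd}, which proves the invariance and (iii). Moreover, $p_i<1$ for all $i$, so the strict case of Lemma \ref{lem:comp} gives $\|B^T\Phi(p/\kappa)\|_\infty<\eta$. Lemma \ref{lem:tube} now yields (iv) and its extension.

Clearly (iv) implies (ii), and (iii) implies (ii) by Lemma \ref{lem:tube}. Finally, assume (ii). Fix $v$, take $\omega_i=1$ for $i\ne v$, and let $\omega_v\to0$. Then $\Omega=n/(n-1+1/\omega_v)$, so $p\to\one-n\mathbf e_v$. As $\Phi$ is continuous and $S_\eta$ is closed, $\Theta^v\in S_\eta$. This holds for all $v$, so $\alpha(\kappa)\le\eta$, which is (i).
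\end{proof}

We next relate $\kappa^*$ to the graph structure.

\begin{lemma}\label{lem:res}
Every $\theta\in\R^n$ satisfies $g(\|B^T\theta\|_\infty)\le\frac r2\|\ell(\theta)\|_1$.
\end{lemma}
\begin{proof}
Let $x=B^T\theta$ and $s=\|x\|_\infty$. We may assume $s>0$. Choose an edge with $\theta_{i,j}=s$, and put $\psi_k=\min\{(\theta_{k,j})_+,s\}$. Each $(B^T\psi)_e$ lies between $0$ and $x_e$, and $|g(x_e)|\ge|x_e|g(s)/s$. Since $\psi_{i,j}=s$, \eqref{eq:dir} gives
\[
\psi^T\ell(\theta)=(B^T\psi)^Tg(x)\ge\frac{g(s)}s\|B^T\psi\|_2^2\ge\frac{s\,g(s)}r .
\]
On the other hand, $0\le\psi_k\le s$ and $\ell(\theta)\in\one^\perp$, so $\psi^T\ell(\theta)\le\frac s2\|\ell(\theta)\|_1$.
\end{proof}

\begin{proposition}\label{pr:value}
On every connected graph,
\begin{equation}\label{eq:value}
\max\Big\{\frac{n-1}{d_{\min}\cos\eps},\ \frac{nr}{2\eta}\Big\}\le\kappa^*(\eta)\le\frac{(n-1)r}{\cos\eps},
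\end{equation}
and the upper bound is less than $\pi\kappa^*(\eta)$. If $G$ has a leaf, in particular if it is a tree, then
\[
\kappa^*(\eta)=\frac{n-1}{\cos\eps}.
\]
If $G$ is arc-transitive of degree $d$, then $\kappa^*(\eta)=(n-1)/(d\cos\eps)$. Finally, if $\kappa<(n-1)/d_{\min}$, there are positive frequencies for which no solution of \eqref{eq:fd} achieves frequency synchronization.
\end{proposition}
\begin{proof}
Take $\kappa=\kappa^*(\eta)$. The first lower bound follows from \eqref{eq:row}. The upper bound follows from Lemma \ref{lem:res}, because $\|\ell(\Theta^v)\|_1=2(n-1)/\kappa$.

For the second lower bound, choose an edge $\{i,v\}$ with $r_{iv}=r$. Put $z=\Theta^v-\Theta^i$ and $J=g(B^T\Theta^v)-g(B^T\Theta^i)$. Then $BJ=\frac n\kappa(\mathbf e_i-\mathbf e_v)$ and $z_{i,v}=\Theta^v_{i,v}+\Theta^i_{v,i}\le2\eta$. As $g$ is increasing and $1$-Lipschitz, \eqref{eq:tho} gives
\[
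\frac{2\eta n}\kappa\ge J^TB^Tz\ge\|J\|_2^2\ge\frac{n^2r}{\kappa^2}.
\]
This proves \eqref{eq:value}. The factor $\pi$ comes from $2\eta\le\pi\sin\eta$.

If $G$ has a leaf, then $d_{\min}=r=1$ and the bounds coincide. If $G$ is arc-transitive, the automorphisms fixing $v$ preserve $\Theta^v$ and act transitively on $\mathcal N_v$, so the $d$ terms in \eqref{eq:row} are equal. For the last claim, take $v$ of minimum degree and let $\omega_v\to0$ as before. Then $|p_v|\to n-1$, which violates \eqref{eq:cut}.
\end{proof}

For example, $\kappa^*(\eta)\cos\eps$ equals $1$ on the complete graph and $(n-1)/2$ on the cycle. Information about the frequencies can lower the required coupling, as the next two results show.

\begin{proposition}\label{pr:band}
Let $I=[\omega_-,\omega_+]$ with $\omega_-<\omega_+$. Consider either model \eqref{eq:fd}, with $\omega_->0$ and
\[
R=\omega_+/\omega_-,\qquad C=1+\min\{1,(n-1)/R\},
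\]
or the original Kuramoto model, with $C=2$. Let $\kappa_I(\eta)$ be the least $\kappa$ for which every $\omega\in I^n$ admits a locked state in $S_\eta$. If $\kappa\ge C\kappa_I(\eta)$ and $\omega\in I^n$, then every solution with $\|\theta(0)\|_\infty\le\eps$ synchronizes without slipping, with limit in $S_\eta$.
\end{proposition}
\begin{proof}
As $\omega$ ranges over $I^n$, the vector $p$ ranges over
\begin{align*}
\Sigma&=\{p\in\one^\perp:Rp_j-p_i\le R-1\ \ \forall i,j\}\quad\text{or}\\
\Sigma&=\{p\in\one^\perp:p_j-p_i\le\omega_+-\omega_-\ \ \forall i,j\},
\end{align*}
respectively. In the first case, a given $p\in\Sigma$ is realized by $\omega_i$ proportional to $1/(1-p_i)$. The set $\Sigma$ is convex. Both $\Sigma$ and $K=\ell(S_\eta)$ are compact neighborhoods of $0$ in $\one^\perp$. Hence $\kappa_I=\kappa_I(\eta)$ exists and is positive, and $\Sigma/\kappa\subset K$ exactly when $\kappa\ge\kappa_I$.

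Let $\vartheta$ solve \eqref{eq:aux} with $\vartheta(0)=0$, and put $q=\kappa\ell(\vartheta)$. Then $u(0)=\omega$, so $u_i(t)\in I$ by (C1). For the original model, $|q_i|=|\omega_i-u_i|\le\omega_+-\omega_-$, so $q\in C\Sigma$. For \eqref{eq:fd}, $q_i=1-u_i/\omega_i\in[1-R,1-1/R]$. As the $q_i$ sum to zero,
\[
-q_i\le\min\{R-1,(n-1)(1-\tfrac1R)\}=(C-1)(R-1).
\]
Together with $Rq_j\le R-1$, this again gives $q\in C\Sigma$.

Therefore $\ell(\vartheta)\in(C/\kappa)\Sigma\subset K$, and $\vartheta$ stays in $S_\eta$. Since $\kappa>\kappa_I$, the point $p/\kappa$ is interior to $\Sigma/\kappa_I\subset K$. Thus $\|B^T\Phi(p/\kappa)\|_\infty<\eta$, and Lemma \ref{lem:tube} applies.
\end{proof}

The conclusion fails for some $\omega\in I^n$ whenever $\kappa<\kappa_I(\eta)$. So on every connected graph the condition is optimal within the factor $C\le2$.

For a single frequency vector and $A\subset\mathcal V$, define
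\[
\delta_A=\min_{c\in\R}\Big\{\sum_{i\in A}\frac{(\omega_i-c)_+}{w_i}+\sum_{i\notin A}\frac{(c-\omega_i)_+}{w_i}\Big\}.
\]
Each $\delta_A$ is at most $\delta=\min_c\sum_i|\omega_i-c|/w_i$. If $G$ is a tree, let $\Lambda$ be the largest $\delta_A$ over all sides $A$ of edges. Otherwise let $\Lambda=r\delta$. For \eqref{eq:fd}, the choice $c=\omega_{\min}$ gives
\[
\Lambda\le r(n-1)(1-\omega_{\min}/\omega_{\max}).
\]
For the original model, $\Lambda\le rn(\omega_{\max}-\omega_{\min})/2$.

\begin{proposition}\label{pr:given}
A solution of \eqref{eq:gen} synchronizes without slipping if, for some $\eps\in[0,\frac\pi2)$, either
\begin{itemize}
\item[(a)] $\|\theta(0)\|_\infty\le\eps$ and $\kappa>\Lambda/\cos\eps$, or
\item[(b)] $\eps>0$ and $\displaystyle\frac\Lambda\kappa+\frac{r\|B^T\theta(0)\|_2^2}{8\eps}<\cos\eps$.
\end{itemize}
\end{proposition}
\begin{proof}
We first write $\theta(0)=\varphi+y$ with $\|y\|_\infty\le\eps$ and
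\begin{equation}\label{eq:split}
\Lambda/\kappa+rQ<\cos\eps,\qquad Q=\tfrac12\|\ell(\varphi)\|_1 .
\end{equation}
In case (a), take $\varphi=0$. In case (b), let $y$ minimize $H(\theta(0)-y)$ over $[-\eps,\eps]^n$. Optimality forces $y_i=\eps$ where $\ell_i(\varphi)>0$, and $y_i=-\eps$ where $\ell_i(\varphi)<0$. With $x=B^T\theta(0)$ and $\xi=B^T\varphi$, we obtain
\[
2\eps Q=y^T\ell(\varphi)=\sum_eg(\xi_e)(x_e-\xi_e)\le\tfrac14\|x\|_2^2 .
\]
The last step holds because $g(\xi_e)$ lies between $0$ and $\xi_e$, and $\xi_e(x_e-\xi_e)\le x_e^2/4$. This proves \eqref{eq:split}.

Let $\vartheta$ solve \eqref{eq:aux} with $\vartheta(0)=\varphi$. Since $u_i(0)=\omega_i-\kappa w_i\ell_i(\varphi)$, (C1) gives
\[
\sum_i\frac{(c-u_i(t))_+}{w_i}\le\sum_i\frac{(c-\omega_i)_+}{w_i}+\kappa Q
\]
for all $c$ and $t\ge0$. Insert this into the identity
\[
\kappa\sum_{i\in A}\ell_i(\vartheta)=\sum_{i\in A}\frac{\omega_i-c}{w_i}+\sum_{i\in A}\frac{c-u_i}{w_i}
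\]
and minimize over $c$. The result is $\sum_{i\in A}\ell_i(\vartheta)\le\delta_A/\kappa+Q$ for every $A\subset\mathcal V$.

On a tree, this sum equals $g(\vartheta_{i,j})$ when $A$ is the side of the edge $\{i,j\}$ containing $i$. On other graphs, take $A=\{i:\ell_i(\vartheta(t))>0\}$ and use Lemma \ref{lem:res}. In both cases
\[
g(\|B^T\vartheta(t)\|_\infty)\le\Lambda/\kappa+rQ<\sin\eta .
\]
So $\vartheta$ stays in $S_{\eta'}$ for some $\eta'\in(0,\eta)$ and solves \eqref{eq:gen}. The first part of Lemma \ref{lem:tube} gives a locked state in $S_{\eta'}$, and the second part completes the proof.
\end{proof}

\begin{remark}\label{rem:level}
For a tree and an angle $\eta_0\in(0,\frac\pi2)$, the level set used in \cite{jafarian} is
\[
S'=\Big\{\theta\in S_{\eta_0}:\sum_{\{i,j\}\in\mathcal E}(1-\cos\theta_{i,j})\le1-\cos\eta_0\Big\}.
\]
As $(1-\cos x)/x^2$ decreases on $(0,\frac\pi2]$, we have $\|B^T\theta\|_2\le\eta_0$ on $S'$. Condition (b) with $\eps=\frac\pi5$ shows that every solution starting in $S'$ synchronizes without slipping if $\kappa\ge4\Lambda$, since $\frac14+\frac{5\pi}{32}<\cos\frac\pi5$. If $\eta_0\le\frac\pi4$, then $\kappa\ge\sqrt2\Lambda$ suffices, since $\frac1{\sqrt2}+\frac\pi{16}<\cos\frac\pi8$. On a star, condition (a) covers all of $S_{\eta_0}$ once $\kappa>\Lambda/\cos\eta_0$.
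\end{remark}

The factor $1/\cos\eps$ is needed even if the limit is not required to lie in $S_\eta$. Running solutions are known to coexist with locked states in related oscillator arrays \cite{tsang}. The next result finds them in a prescribed arc.

\begin{proposition}\label{pr:star}
Let $G$ be a star with $n\ge3$ nodes, let $\eps\in(0,\frac\pi2]$, and suppose that $2\kappa\cos\eps<n-2$. Then there are positive frequencies and a solution of \eqref{eq:fd} with $\|\theta(0)\|_\infty\le\eps$ that does not achieve frequency synchronization.
\end{proposition}
\begin{proof}
By Proposition \ref{pr:value} we may assume $\kappa\ge n-1$. Then $\eps>\frac\pi3$ and $z^*=\arcsin(1/\kappa)\le\frac\pi6$. Let $\nu>0$ be small and $|\lambda|\le\frac12$. Give the hub $h$ frequency $1$, two leaves $a,b$ the frequencies $\nu(1+\lambda)$ and $\nu(1-\lambda)$, and the other leaves frequency $1/\nu$. Start from $\theta_h=0$, $\theta_a=\eps$, $\theta_b=-\eps$, with the other leaves at a common phase
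\[
z_0\in Z=[z^*-\sqrt\nu,z^*+\sqrt\nu]\subset[-\eps,\eps].
\]
These leaves keep a common phase $\theta_h+z$. With $\sigma=\theta_h-\frac12(\theta_a+\theta_b)$ and $\beta=\frac12\theta_{a,b}$, the equations give
\begin{align*}
\dot\theta_h&=1+(n-3)\kappa\sin z-2\kappa\cos\beta\sin\sigma,\\
\dot z&=(1-\kappa\sin z)/\nu-\dot\theta_h,\\
\dot\beta&=\nu\big[\lambda(1+\kappa\cos\beta\sin\sigma)-\kappa\sin\beta\cos\sigma\big],
\end{align*}
and $\dot\sigma=\dot\theta_h+O(\nu)$. For $n=3$, let the second equation define $z$. The estimates below are uniform in $(z_0,\lambda)$.

Since $\dot\theta_h$ is bounded and $\cos z^*>0$, the variable $z$ cannot leave $Z$ when $\nu$ is small. On bounded time intervals we thus have $\beta=\eps+O(\nu)$ and
\[
\dot\sigma=n-2-2\kappa\cos\eps\sin\sigma+O(\sqrt\nu),
\]
which has a positive lower bound. So $\sigma$ reaches $2\pi$ at a bounded time $T$ that depends continuously on $(z_0,\lambda)$. Integrating $\dot\beta/\dot\sigma$ over $\sigma$ yields
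\begin{gather*}
\beta(T)-\eps=\nu\big(\lambda\Gamma+O(\sqrt\nu)\big),\\
\Gamma=\int_0^{2\pi}\frac{1+\kappa\cos\eps\sin\sigma}{n-2-2\kappa\cos\eps\sin\sigma}\,d\sigma,
\end{gather*}
because the leading term with $\cos\sigma$ integrates to zero. Pairing $\sigma$ with $2\pi-\sigma$ shows that $\Gamma>0$.

For small $\nu$, therefore, $\beta(T)-\eps$ has opposite signs at $\lambda=\pm\frac12$. Also, $z(T)-z_0$ is nonnegative at the left end of $Z$ and nonpositive at the right end. By the Poincar\'e--Miranda theorem \cite{kulpa}, two continuous functions with these signs on opposite sides of a rectangle have a common zero. At that zero, all relative phases return to their initial values modulo $2\pi$ at time $T$. Hence $\sigma(kT)=2\pi k$ for all $k\in\mathbb N$, which excludes frequency synchronization.
\end{proof}

\subsection{Examples: The spectral condition and the sharpness of the constant}

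\begin{example}\label{ex:old}
\textbf{(Condition \eqref{eq:old} is not sufficient)}: Take two copies of a spider with $k$ legs of $k$ edges each, and join their centers. This tree has $n=2(k^2+1)$ nodes. Let $h_i$ be the distance of node $i$ from the center of its copy. Set $\omega_i=M+(h_i+\frac12)$ on the first copy $A$, and $\omega_i=M-(h_i+\frac12)$ on the second. Then $\Delta^\omega_{\max}=1$. As $M\to\infty$, we have $\Omega=M+O(1/M)$ and
\[
Mp(A)\to\sum_{i\in A}(h_i+\tfrac12)=\frac{k^3+2k^2+1}2>\frac{kn}4 .
\]
Let $z\in\R^n$ vanish at the first center and equal $s$ at the second. By the Cauchy--Schwarz inequality, each leg contributes to $\|z\|_2^2$ at most $2k^2$ times its contribution to $\|B^Tz\|_2^2$, plus $2ks^2$ if it lies in the second copy. Hence $\|z\|_2^2\le n\|B^Tz\|_2^2$. It follows that the algebraic connectivity is at least $1/n$, and so $\lambda_1(B^T\boldsymbol\omega B)\ge\omega_{\min}/n$. By \eqref{eq:cut}, for large $M$ no solution achieves frequency synchronization when
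\[
\kappa\le\frac k4\cdot\frac{\Delta^\omega_{\max}}{\lambda_1(B^T\boldsymbol\omega B)} .
\]
Thus \cite[Prop.~3]{jafarian} fails as stated, and no constant factor repairs it.
\end{example}

\begin{example}
\textbf{(Condition \eqref{eq:old} can be far too large)}: On a star with $n\ge3$, hub frequency $R>1$ and leaf frequencies $1$, we have $B^T\boldsymbol\omega B=I+R\one\one^T$ with the edges oriented alike. So \eqref{eq:old} asks for $\kappa\cos\eps\ge R-1$, whereas $\Lambda\le1-1/R$.
\end{example}

\begin{example}
\textbf{(The constant is sharp for every arc)}: Take cliques on $k^2$ and $k\ge4$ nodes, and join a node $h$ of the large one to two nodes $a,b$ of the small one. Then $r=(k+2)/(2k+2)$, so $(n-1)r\sim k^2/2$. Assign frequency $1$ to the large clique and, temporarily, frequency $0$ to the small one. Start with $\theta_a=\eps$, $\theta_b=-\eps$ and all other phases zero. The sum of the phases of the large clique has derivative $k^2-2\kappa\cos\eps\sin\theta_h$. If $2\kappa\cos\eps<k^2$, this sum is unbounded, so some edge difference exceeds $\pi$ in finite time. By continuity, the same happens with small positive frequencies on the small clique. Hence, for each $\eps$, no constant $c<1$ makes $\kappa\ge c(n-1)r/\cos\eps$ sufficient for synchronization without slipping on all graphs.
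\end{example}

\section{Application: Time-varying frequencies and an event-based algorithm}\label{sec:app}
The set $P_\kappa$ does not depend on the frequencies, so it remains useful when they change. Zero and time-varying frequencies, and event-triggered control beyond stars, were proposed as future work in \cite{jafarian}. We keep Assumption \ref{as:graph}.

\begin{proposition}
Let the frequencies $\omega_i(t)\ge0$ in \eqref{eq:fd} be bounded and measurable, and let $\kappa\ge\kappa^*(\eta)$. Then $P_\kappa$ and $P_\kappa+[-\eps,\eps]^n$ are forward invariant. In particular, $\|\theta(0)\|_\infty\le\eps$ implies $\|B^T\theta(t)\|_\infty\le\frac\pi2+\eps$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Along \eqref{eq:aux}, the quantities $F_i=1-\kappa\ell_i(\vartheta)$ satisfy
\[
\dot F_i=\kappa\sum_{j\in\mathcal N_i}g'(\vartheta_{i,j})(\omega_jF_j-\omega_iF_i).
\]
This linear system has nonnegative off-diagonal coefficients, so it preserves nonnegativity. By \eqref{eq:P}, $P_\kappa$ is therefore forward invariant for \eqref{eq:fd}. With $w_i=\omega_i(t)$, system \eqref{eq:cons} still has nonnegative off-diagonal coefficients and zero row sums, so it preserves $[-\eps,\eps]^n$. The truncation argument in Lemma \ref{lem:tube} then keeps $\theta-\vartheta$ in this cube.
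\end{proof}

Now let $\kappa>0$ be given and possibly too small. Suppose that all nodes know a lower bound $\zeta>0$ on the constant exogenous frequencies. Fix $\bar\kappa>\max\{\kappa,\kappa^*(\eta)\}$. By \eqref{eq:value}, choosing $\bar\kappa$ requires no knowledge of the graph beyond a bound on $n$.\\[1mm]
\noindent{\it Algorithm 1} (run by each node $i$):
\begin{enumerate}
\item Monitor $\sum_{j\in\mathcal N_i}\sin\theta_{i,j}$.
\item When it first equals $1/\bar\kappa$, replace $\omega_i$ by $\zeta$ and stop.
\end{enumerate}

\begin{proposition}
If $\theta(0)\in P_{\bar\kappa}$, the solution of \eqref{eq:fd} under Algorithm 1 has at most $n$ events, stays in $S_\eta$, and synchronizes without slipping.
\end{proposition}
\begin{proof}
Run the algorithm on \eqref{eq:aux}, monitoring $\ell_i$. Put $u_0=\zeta(1-\kappa/\bar\kappa)$. Initially all $u_i\ge u_0$. This persists between events by (C1), and an event at node $i$ sets $u_i=u_0$. Before its event, node $i$ has $\ell_i<1/\bar\kappa$. Afterwards $\zeta(1-\kappa\ell_i)\ge u_0$, so $\ell_i\le1/\bar\kappa$. By \eqref{eq:P}, the state stays in $S_{\alpha(\bar\kappa)}$, where $\alpha(\bar\kappa)<\eta$. It therefore coincides with the solution of \eqref{eq:fd} under the algorithm. After the last event, Lemma \ref{lem:tube} applies with $\vartheta=\theta$.
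\end{proof}

\section{Numerical results}\label{sec:num}
We evaluate the bounds on the four-node networks of \cite{jafarian}, with $\omega=[20,3,2,1]$ and $\bar\omega=[1,10,5,6]$. Node $1$ is the hub of the star and an end of the line. In the table, the second column is the lower bound from \eqref{eq:cut}. The third and fourth are the thresholds of Propositions \ref{pr:given}(a) and \ref{pr:main} at $\eps=0$. The last is the value reported in \cite{jafarian}.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Network & Necessary & $\Lambda$ & $n-1$ & \cite{jafarian}\\
\hline
Star, $\omega$ & 1.12 & 2.12 & 3 & 13.4\\
Star, $\bar\omega$ & 0.73 & 0.90 & 3 & 1.68\\
Line, $\omega$ & 1.19 & 2.12 & 3 & 10.36\\
Line, $\bar\omega$ & 1.73 & 2.53 & 3 & 5.48\\
\hline
\end{tabular}
\end{center}
In each case $\Lambda$ is below the earlier value and less than twice the necessary one. The simulations of these four cases in \cite{jafarian} use $\kappa=5$ and initial phases in an arc of length $2\pi/5$. Since $3/\cos\frac\pi5<5$, Proposition \ref{pr:main} guarantees the synchronization observed there, and would do so for any positive frequencies.

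\section{Conclusions}\label{sec:con}
This paper has determined, on every connected graph, the least coupling at which frequency-dependent Kuramoto oscillators with arbitrary positive frequencies converge from an arc of length $2\eps<\pi$ to a locked state in $S_{\pi/2-\eps}$. It is the same coupling that is needed for such a state to exist for all positive frequencies, and it equals $(n-1)/\cos\eps$ on trees. For frequencies in an interval, the corresponding thresholds for convergence and existence differ by a factor of at most two. It remains open whether this factor can be lowered, and what the exact threshold for convergence is for a single frequency vector.

\begin{thebibliography}{99}
\bibitem{kuramoto} Y. Kuramoto. \emph{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.
\bibitem{xu} C. Xu et al. Synchronization of phase oscillators with frequency-weighted coupling. \emph{Scientific Reports}, 6, 2016. arXiv:1511.05394.
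\bibitem{jafarian} M. Jafarian, X. Yi, M. Pirani, H. Sandberg, and K. H. Johansson. Synchronization of Kuramoto oscillators in a bidirectional frequency-dependent tree network. \emph{57th IEEE Conference on Decision and Control}, 2018. arXiv:1809.06331.
\bibitem{db11} F. D\"orfler and F. Bullo. On the critical coupling for Kuramoto oscillators. \emph{SIAM J. Appl. Dyn. Syst.}, 10(3):1070--1099, 2011.
\bibitem{dekker} A. H. Dekker and R. Taylor. Synchronisation properties of trees in the Kuramoto model. arXiv:1210.1273.
\bibitem{dcb} F. D\"orfler, M. Chertkov, and F. Bullo. Synchronization in complex oscillator networks and smart grids. \emph{Proc. Natl. Acad. Sci. USA}, 110(6):2005--2010, 2013.
\bibitem{cutset} S. Jafarpour and F. Bullo. Synchronization of Kuramoto oscillators via cutset projections. arXiv:1711.03711.
\bibitem{bacic} I. Ba\v{c}i\'c, C. Hartmann, P. C. B\"ottcher, D. Gross, A. Benigni, and D. Witthaut. Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids. arXiv:2610.24595.
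\bibitem{db12} F. D\"orfler and F. Bullo. Synchronization and transient stability in power networks and non-uniform Kuramoto oscillators. arXiv:0910.5673.
\bibitem{ha} S.-Y. Ha, Z. Li, and X. Xue. Formation of phase-locked states in a population of locally interacting Kuramoto oscillators. \emph{J. Differential Equations}, 255, 2013.
\bibitem{zhu} L. Zhu and D. J. Hill. Synchronization of power systems and Kuramoto oscillators: A regional stability framework. arXiv:1804.01644.
\bibitem{smith} K. D. Smith, S. Jafarpour, and F. Bullo. Transient stability of droop-controlled inverter networks with operating constraints. arXiv:1907.05532.
\bibitem{zhang} X. Zhang and T. Zhu. Emergence of synchronization in Kuramoto model with general digraph. arXiv:2107.06487.
\bibitem{torus} S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo. Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation. \emph{SIAM Review}, 64(1), 2022.
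\bibitem{hartmann} C. Hartmann et al. Synchronized states of power grids and oscillator networks by convex optimization. arXiv:2403.09185.
\bibitem{middleton} A. A. Middleton. Asymptotic uniqueness of the sliding state for charge-density waves. \emph{Phys. Rev. Lett.}, 68:670--673, 1992.
\bibitem{lyons} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}, Chapter 2. Cambridge University Press, 2016.
\bibitem{tsang} K. Y. Tsang, R. E. Mirollo, S. H. Strogatz, and K. Wiesenfeld. Dynamics of a globally coupled oscillator array. \emph{Physica D}, 48:102--112, 1991.
\bibitem{kulpa} W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104(6):545--550, 1997.
\end{thebibliography}
\end{document}
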